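# Exponential Worst-Case Complexity of Recursive Quadratic Programming with an Exact Augmented Lagrangian Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lucidi's recursive quadratic programming algorithm is globally convergent if its iterates are assumed to be bounded. We determine what remains of this result when that assumption is replaced by bounds on the data. Let the objective be nonnegative, with Hessian bounded by $\Lambda$, and let the constraint Jacobian and the quadratic subproblems be uniformly well conditioned. Let $R$ bound the initial data and the other derivatives of orders two and three. If the initial penalty parameter exceeds a fixed multiple of $\Lambda$, accuracy $\varepsilon$ is reached in $R^{O(\Lambda)}\varepsilon^{-2}$ iterations. The exponential factor is necessary. For large $\Lambda$ and $R\ge\Lambda^8$, with identity matrices in the subproblems and a fixed backtracking factor, the algorithm takes $R^{\Omega(\Lambda)}$ iterations on a problem with two variables, a convex quadratic objective, and one constraint. One additional line search test makes the upper bound polynomial and does not alter the local behavior.

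**Key Words.** Recursive quadratic programming, exact augmented Lagrangians, penalty parameter, worst-case complexity, lower bounds.

## 1. Introduction

Recursive quadratic programming (RQP) methods are usually globalized by a line search on a merit function. Nondifferentiable exact penalty functions (Ref. 1) may reject the unit step near a solution (Ref. 2). Powell and Yuan (Ref. 3) removed this defect by using Fletcher's differentiable penalty function. Lucidi (Ref. 4) obtained the same properties with the cheaper exact augmented Lagrangian of Di Pillo and Grippo (Ref. 5). His algorithm is also the basis of the stochastic method of Na, Anitescu, and Kolar (Ref. 6).

The convergence theorems of Refs. 3, 4, and 6 assume that the iterates stay in a bounded set. Similarly, the $O(\varepsilon^{-2})$ bound of Curtis, O'Neill, and Robinson for a deterministic method with the $\ell_1$ merit function (Ref. 7, Theorem 1) assumes a bounded objective gradient on a set containing the iterates. Such hypotheses concern the run rather than the problem. They leave open whether the iterates are in fact bounded, and how large the bound is.

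We answer these questions for Lucidi's algorithm on the class described in Assumption A below. There, $\Lambda$ is a Lipschitz constant of the objective gradient and $R$ bounds the remaining data.

(a) If the initial penalty parameter lies between a fixed multiple of $\Lambda$ and $R$, no boundedness assumption on the iterates is needed, and $R^{O(\Lambda)}\varepsilon^{-2}$ iterations suffice. With a smaller initial value, the algorithm can diverge.

(b) For large $\Lambda$ and $R\ge\Lambda^8$, with identity matrices and a fixed backtracking factor, $R^{\Omega(\Lambda)}$ iterations can be needed just to reduce the constraint violation to one. This holds for every initial penalty parameter and every nondecreasing penalty rule that keeps the estimated directional derivative nonpositive. It also holds for the Powell–Yuan scheme.

(c) Under the hypotheses of (a), one extra line search test, which needs no new evaluations, gives the bound $R^{O(1)}\varepsilon^{-2}$.

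With identity matrices, a nondifferentiable merit function gives a polynomial bound on the same class (Remark 6.1). Hence the exponential cost in (b) comes from the line search and not from the RQP directions. Its cause is a feedback. A large gradient forces a large penalty parameter, and a large penalty parameter lets the line search accept a step that multiplies the gradient.

The closest earlier result that we know is due to Yang, Li, Fatkhullin, and He (Ref. 8). They prove exponential dependence on $\Lambda$ for the unconstrained gradient method with untuned, prescribed stepsizes, and they observe that a bounded-gradient assumption hides it. Our example shares with theirs the idea of repeated overshooting on a quadratic. Here, however, every step must pass an Armijo test, which excludes this behavior in the unconstrained case. Prescribing the iterates and then interpolating the data is a familiar technique; see Ref. 9.

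Sections 2 and 3 give the problem class and the algorithm. Sections 4, 5, and 6 prove (a), (b), and (c), respectively.

## 2. Problem Formulation and Preliminaries

We consider

$$\text{(P)}\qquad \min f(x),\qquad \text{s.t. } h(x)=0,$$

with $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$, and $m\le n$. We put

$$L=f+\lambda^Th,\qquad r=\nabla h^T\nabla_xL,\qquad N=\nabla h^T\nabla h .$$

The exact augmented Lagrangian is

$$S(x,\lambda;c)=P(x,\lambda)+(c/2)\|h\|^2,\qquad P=L+(\eta/2)\|r\|^2 .$$

The *residual* of $(x,\lambda)$ is $\|\nabla_xL\|+\|h\|$. At $x_k$, the direction $d=d_k$ solves

$$\min_d\ \nabla f^Td+\tfrac12d^TB_kd,\qquad\text{s.t. } \nabla h^Td+h=0, \tag{1}$$

and $\hat\lambda$ denotes the multiplier of (1). We usually omit the index $k$. A superscript $+$ marks values at a trial point.

**Assumption A.** The numbers $\kappa\ge1$ and $2\le\Lambda\le R$ are such that:

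(i) $f$ and $h$ are of class $C^3$, $f\ge0$, and $\|\nabla^2f\|\le\Lambda$ on $\mathbb R^n$. The second derivative of $h$ and the third derivatives of $f$ and $h$ have operator norm at most $R$.

(ii) The singular values of $\nabla h(x)$ lie in $[1/\kappa,\kappa]$ for all $x$.

(iii) $B_k$ is symmetric, $\|B_k\|\le\kappa$, and $z^TB_kz\ge\|z\|^2/\kappa$ whenever $\nabla h(x_k)^Tz=0$.

(iv) $f(x_1)$, $\|h(x_1)\|$, and $\|\lambda_1\|$ are at most $R$.

The letter $C$ denotes positive constants, not always the same, that depend only on $\kappa$ and the parameters of the algorithm. From (i) and (ii),

$$\|\nabla f\|^2\le2\Lambda f,\qquad \|\lambda\|\le C(\|r\|+\|\nabla f\|). \tag{2}$$

Splitting $d$ into normal and tangential parts gives

$$\|d\|+\|\hat\lambda\|\le C(\|\nabla f\|+\|h\|),\qquad d^TBd\ge\|d\|^2/(2\kappa)-C\|h\|^2. \tag{3}$$

The optimality conditions of (1) read $\nabla_xL=-Bd-\nabla h(\hat\lambda-\lambda)$ and $h=-\nabla h^Td$. Hence,

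$$\|\hat\lambda-\lambda\|+\|\nabla_xL\|+\|h\|\le C(\|d\|+\|r\|). \tag{4}$$

## 3. Algorithm

The following is an equivalent form of Algorithm 3.1 of Ref. 4.

**Algorithm 3.1.** The parameters are $0<\delta_1\le\delta_2<1$, $\mu\in(0,1/2)$, $\gamma\in(0,1)$, $\eta,\sigma>0$, $\rho_1\ge1$, and $\rho_2\in(0,1]$. The input is $x_1$, $\lambda_1$, and $c=c_0>0$. Iteration $k$ starts from $(x,\lambda)=(x_k,\lambda_k)$.

*Step 1.* Solve (1), and stop if $d=0$. Put $\alpha=1$ and select $t=t_k\in(0,\sigma)$.

*Step 2.* Compute

$$y=[r(x+td,\lambda)-r(x,\lambda)]/t,\qquad \Delta\lambda=-N^{-1}(r+y),$$

$$D=\nabla_xL^Td+h^T\Delta\lambda-c\|h\|^2-\eta\|r\|^2 .$$

*Step 3.* With $U=d^TBd+c\|h\|^2+\eta\|r\|^2$, test

$$D\le-(\gamma/2)U\le-(\gamma/4)\left(c\|h\|^2+\eta\|r\|^2\right). \tag{5}$$

If the test fails, replace $c$ by the larger of $\rho_1c$ and the least value satisfying (5), and recompute $D$.

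*Step 4.* If

$$S(x+\alpha d,\lambda+\alpha\Delta\lambda;c)\le S(x,\lambda;c)+\mu\alpha D, \tag{6}$$

take the trial pair as $(x_{k+1},\lambda_{k+1})$ and end the iteration.

*Step 5.* Replace $\alpha$ by a number in $[\delta_1\alpha,\delta_2\alpha]$. If now $\alpha<\rho_2t$, put $t=\alpha$. Return to Step 2.

We call $x+td$ the *probe* of the trial. Every trial with $\alpha<1$ has $t\le\alpha/\rho_2$.

## 4. Global Convergence without Bounded Iterates

In this section, Assumption A holds. Put $V=f+(\eta/2)\|r\|^2$. By (2), there is a constant $C_1$ such that

$$|\lambda^Th|\le V/2+C_1\Lambda\|h\|^2 .$$

We assume

$$C_*\Lambda\le c_0\le R, \tag{7}$$

where the constant $C_*\ge\max\{4C_1,24\}$ is so large that (3) implies

$$U\ge\|d\|^2/(2\kappa)+\eta\|r\|^2+(c/2)\|h\|^2. \tag{8}$$

Define

$$\hat c=c-2C_1\Lambda,\qquad Q=P+C_1\Lambda\|h\|^2,\qquad E=S/\hat c=\|h\|^2/2+Q/\hat c .$$

Then

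$$\hat c\ge12\Lambda,\qquad S\ge Q\ge V/2,\qquad S\le\tfrac32f+\tfrac34\left(c\|h\|^2+\eta\|r\|^2\right). \tag{9}$$

Since $Q\ge0$, neither an update of $c$ nor an accepted step can increase $E$. This scaling of the merit function is a standard device. The initial value $E_1$ is at most $R^C$, so $\|h\|\le R^C$ at all iterates.

**Lemma 4.1.** There is a constant $C_2$ such that (5) holds whenever $c\ge R^{C_2}(1+f)$. After Step 3, we always have $D\le-(\|d\|^2+\|r\|^2)/C$.

**Proof.** From $r=\nabla h^T\nabla f+N\lambda$, (2), and (3),

$$\|y\|\le CR\|d\|(1+\|\nabla f\|+\|r\|)\le R^C\sqrt{1+f}\,(\|d\|+\|r\|). \tag{10}$$

As in Proposition 4.4 of Ref. 4, the optimality conditions of (1) give $D=-U+e$, where $e=h^T(\hat\lambda-\lambda+\Delta\lambda)$. By (4) and (10),

$$|e|\le R^C\sqrt{1+f}\,\|h\|(\|d\|+\|r\|).$$

By (8), $|e|\le U/2$ if $c\ge R^{C_2}(1+f)$ with $C_2$ large. This gives the first inequality in (5). The second inequality in (5), and then the last assertion, follow from (8). □

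The next result is the main step. It shows that growth of $f$ must be paid for by a decrease of $E$, while $c$ cannot grow much once $E$ is small.

**Proposition 4.1.** Let $F=1+f+\Lambda E$ and $\omega\ge1$. If every accepted step satisfies $F^+\le e^{\omega\alpha}F$, then $c$, $f$, and $\|\lambda\|$ remain below $R^{C\omega}$.

**Proof.** Put

$$X=1+\min\{f+\Lambda E,\ S/3\},\qquad \pi=\max\{72,\ 6\omega/(\mu\gamma)\}.$$

By (9), $f\le2S$ and $\Lambda E\le S/12$, so $F/9\le X\le F$. We claim that $XE^\pi$ never increases.

(i) Suppose that $f+\Lambda E\le S/3$, so that $X=F$. An update of $c$ increases neither $F$ nor $E$, and therefore does not increase $X$. For a step, (9) gives $c\|h\|^2+\eta\|r\|^2\ge2S/3$. Then (5) and (6) give $E^+\le e^{-\mu\gamma\alpha/6}E$, whereas $X^+\le F^+\le e^{\omega\alpha}X$.

(ii) Otherwise, $X=1+S/3$ and $f\ge S/4$. A step increases neither $X$ nor $E$. Let an update multiply $\hat c$ by $\tau\ge1$. It multiplies $S$ by at most $\tau$ and does not increase $F$. Hence it multiplies $X$ by at most

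$$\min\{\tau,9\}\le e^{9(1-1/\tau)}.$$

Since $Q\ge f/2\ge S/8$, it multiplies $E$ by at most $1-(1-1/\tau)/8$. The claim follows.

Now consider an update at a point with $f\ge1$. Just before it, Lemma 4.1 gives $c<2R^{C_2}f$, and so $E\ge f/(2c)\ge1/(4R^{C_2})$. By the claim,

$$f\le9X\le9F_1\left(4R^{C_2}E_1\right)^\pi\le R^{C\omega}.$$

Every updated value of $c$ is at most $\rho_1R^{C_2}(1+f)$. Thus $c\le R^{C\omega}$ throughout. The other bounds follow from $V\le2cE_1$ and (2). □

**Proposition 4.2.** If $R$, $c$, $f$, and $\|\lambda\|$ remain below $W$, then every accepted stepsize is at least $W^{-C}$, and

$$\sum_k\left(\|d_k\|^2+\|r_k\|^2\right)\le W^C .$$

**Proof.** By (3) and (10), $\|d\|+\|r\|\le W^C$ and $\|\Delta\lambda\|\le W^C(\|d\|+\|r\|)$. On the segments joining an iterate to its trial points and probes, the second derivatives of $S$ and $r$ are therefore bounded by $W^C$.

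Let $y_0$ be the derivative of $r(\cdot,\lambda)$ along $d$. The derivative of $S$ along $(d,\Delta\lambda)$ equals $D+\eta r^T(y_0-y)$, and $\|y_0-y\|\le W^Ct\|d\|^2$. Consequently,

$$S^+-S\le\alpha D+W^C\alpha(\alpha+t)\left(\|d\|^2+\|r\|^2\right).$$

Since $t\le\alpha/\rho_2$ for $\alpha<1$, Lemma 4.1 shows that (6) holds once $\alpha\le W^{-C}$. This bounds the accepted stepsize from below. Each step then reduces $E\ge0$ by at least $W^{-C}(\|d\|^2+\|r\|^2)$, and summation completes the proof. □

**Theorem 4.1.** Let Assumption A and (7) hold, and let $0<\varepsilon\le1$. Then $c$, $f$, $\|h\|$, and $\|\lambda\|$ remain below $R^{C\Lambda}$, and at most $R^{C\Lambda}\varepsilon^{-2}$ iterates of Algorithm 3.1 have residual greater than $\varepsilon$. In particular, every accumulation point of an infinite run is a Kuhn–Tucker pair.

**Proof.** By (2) and (3), $\|\nabla f\|+\|d\|\le C\sqrt{\Lambda F}$. Hence,

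$$f^+-f\le\alpha\|\nabla f\|\|d\|+\Lambda\alpha^2\|d\|^2/2\le\left(e^{C\Lambda\alpha}-1\right)F .$$

Apply Proposition 4.1 with $\omega=C\Lambda$, then Proposition 4.2 and (4). □

The lower bound on $c_0$ in (7) cannot be dropped.

**Example 4.1.** Let $x=(u,v)$, $f=\Lambda u^2/2$, and $h=v+\psi(u)$, where $\psi$ is smooth, convex, and equal to $|u|$ for $|u|\ge1$. Put $\tau=\Lambda/2\ge5$. Take $B_k=I$, $t_k=1<\sigma$, and $c_0\le\Lambda/8$. Suppose that

$$|u|\ge1,\qquad h=2|u|,\qquad\lambda=-\tau|u|. \tag{11}$$

Direct calculation gives $r=0$ and

$$\|d\|^2=2(\tau^2+1)u^2,\qquad D=-(4\tau^2-2\tau+4c)u^2,\qquad S=-(\tau-2c)u^2 .$$

Thus (5) holds without an update. The unit step leads to $u^+=-\tau u$ and preserves (11). It is accepted, because

$$S^+-S\le-(\tau/2)(\tau^2-1)u^2\le-2\tau^2u^2\le\mu D .$$

Starting from $x_1=(1,1)$ and $\lambda_1=-\tau$, the iterates therefore diverge.

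## 5. Exponential Lower Bound

In this section, $B_k=I$, $\delta_1=\delta_2=\delta$, and $t_k=T(k,x_k,d_k)$ for an arbitrary function $T$ with values in $(0,\sigma)$. The value $c_0>0$ is arbitrary. We construct a problem

$$\min\ \Lambda u^2/2,\qquad\text{s.t. } h(u,v)=v+\psi(u)=0. \tag{12}$$

The run will alternate between two kinds of steps. A short step crosses a bend of the constraint and forces $c$ upward. A long step then multiplies $|u|$ by at least two, while reducing $h$ only by a fraction of order $1/\Lambda$. After order $\Lambda\log R$ such pairs, the iterates reach a distant ramp on which progress is slow.

**Elementary formulas.** We write all formulas for $u>0$; for $u<0$, reflect the $u$-axis. Put $g=\Lambda u$ and $p=\psi'(u)$. Then

$$N=1+p^2,\qquad r=pg+N\lambda,\qquad d_u=-(g+ph)/N .$$

We shall always have $p\ge0$ and $h>0$ at the iterates considered. A trial of length $\ell=\alpha|d_u|$ gives $u^+=u-\ell$ and

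$$h^+=(1-\alpha)h+\psi(u^+)-\psi(u)+p\ell. \tag{13}$$

With a tilde denoting values at the probe,

$$\lambda^+=(1-\alpha)\lambda-\frac{\alpha(pg+y)}{N},\qquad y=\frac{\tilde p\tilde g-pg+(\tilde p^2-p^2)\lambda}{t}. \tag{14}$$

Substituting $\lambda=(r-pg)/N$ shows that, at every point and for every multiplier,

$$P\ge f-|pgh|-\frac{h^2}{2\eta}\ge\frac{\Lambda u^2}{4}-\left(\Lambda p^2+\frac1{2\eta}\right)h^2. \tag{15}$$

**Constants.** Let $\theta=1/\delta$. Fix a power $\rho\ge2$ of $\theta$ such that $1+1/\rho<\theta$. We take $\Lambda$ such that

$$\bar\alpha=(1+\rho)/\Lambda$$

is a power of $\delta$. For $R\ge\Lambda^8$, put

$$s=\Lambda^{-1/8},\qquad H=R^{1/4}\ge\Lambda^2,\qquad a_0=s^2H .$$

Let $J$ be the largest even integer not exceeding $(\log H)/(8\bar\alpha)$.

The construction involves a large integer $M$, depending only on the parameters of the algorithm. Constants denoted by $C$ do not depend on $M$. After $M$ is fixed, $\Lambda$ is taken large. The symbol $o(1)$ refers to $\Lambda\to\infty$, uniformly in $R$, $T$, and the iteration.

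**Planned path.** The planned $u$-coordinates are

$$a_0,\ b_0,\ -a_1,\ -b_1,\ a_2,\ b_2,\ \dots,\ a_J=:A .$$

The initial value of $h$ is $H$. Stage $j$, for $0\le j<J$, consists of two steps, described after reflection when $j$ is odd.

At $a_j$, we prescribe $\psi=-Ms$ and $p=s$. The *short step* uses the power $\alpha_j$ of $\delta$ for which $\ell_j=\alpha_j|d_u|\in[1,\theta)$. It leads to $b_j=a_j-\ell_j$.

At $b_j$, we prescribe $\psi=-(2M+\ell_j)s$ and $p=0$. The *long step* uses $\bar\alpha$. It crosses the origin and leads to distance $a_{j+1}=\rho b_j$.

At $A$, we prescribe $\psi=0$ and $p=s$.

These data and (13) determine the whole path recursively. A short step gives $h^+=(1-\alpha_j)h-Ms=h-o(1)$, and a long step gives $h^+=(1-\bar\alpha)h+o(1)$. Since $(1-\bar\alpha)^J\ge H^{-1/4}$, induction yields

$$H^{3/4}/2\le h\le H,\qquad a_j,\,b_j=\rho^j\,(a_0-O(1)). \tag{16}$$

The path also determines $x_k$ and $d_k$. Through $T$ and Step 5, it therefore determines the probe of each planned step. Call the $u$-coordinates of these probes *marked*. Each stage has two marked points.

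**The function $\psi$.** It is the sum of three kinds of terms.

(i) *Walls.* The interval $Z=[1+(1-\delta)/\rho,\ 1+1/\rho]$ lies in $(1,\theta)$. Choose $\xi\in(0,1/4)$ and a smooth $\chi\ge0$ on $(0,\infty)$ such that $\chi(\theta u)=\theta\chi(u)$, $\chi=0$ on $[1-2\xi,1+2\xi]$, and $\chi(u)\ge u$ on a neighborhood of $Z$. Redefine $\chi$ as zero on $[0,1]$, and extend it evenly. The wall term is $s^2a_0\chi(u/a_0)$. Its slope is at most $Cs^2$ in modulus.

For $\alpha=\theta^i\bar\alpha$ with $i\ge1$, we have

$$\Lambda\alpha-1=\rho\theta^i\left[1+(1-\theta^{-i})/\rho\right]\in\rho\theta^iZ .$$

Hence, for these $\alpha$ and $j\ge0$,

$$|u|=\rho^ja_0(\Lambda\alpha-1)(1+o(1))\quad\Longrightarrow\quad s^2a_0\chi(u/a_0)\ge s^2|u|. \tag{17}$$

(ii) *Wells.* Let $\varphi(z)$ be $1-z$ times a fixed smooth cutoff with values in $[0,1]$, supported in $(-1,1)$ and equal to one near zero. Then

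$$\min\{z,1\}\le1-\varphi(z)\le\min\{Cz,1\},\qquad z\ge0 .$$

For $j<J$, use the coordinate $z=a_j-u$, after reflection if necessary. Well $j$ vanishes for $z\le-1$, and its derivative with respect to $u$ is $s\varphi(z)$ plus three smooth spikes. The spikes are supported in the $z$-intervals $(-1,0)$, $(0,\ell_j)$, and $(\ell_j,\theta\ell_j)$. Their integrals are chosen so that the well takes the prescribed values at $a_j$ and $b_j$ and vanishes for $z\ge\theta\ell_j$.

We require the supports of these spikes to avoid the marked points of all stages $i$ with $|i-j|\le M$. There are at most $4M+2$ such points. Each spike can therefore be a rescaled copy of a fixed bump, of width at least $1/(CM)$. The well is bounded by $CMs$, and its $i$th derivative by $CM^{i+1}s$, for $i=1,2,3$.

(iii) *Ramp.* Define the convex function

$$q(u)=s\left(\max\{u,0\}^2-A^2\right)/(2A).$$

The ramp is $\zeta(u/A)q(u)$. Here $\zeta$ is a fixed smooth cutoff with values in $[0,1]$, supported in $(1-\xi,1+\xi)$ and equal to one on $[1-\xi/2,1+\xi/2]$. The ramp is at least $-\xi sA$, and its first three derivatives are bounded by $Cs$.

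By (16), the wells and the ramp have disjoint supports, on which the wall term vanishes. Thus $\psi$ is smooth and has all the prescribed values and slopes. Its first three derivatives are bounded by $CM^4s=o(1)$. In particular, (15) gives

$$P\ge-\Lambda h^2/2\quad\text{everywhere}. \tag{18}$$

We allow any $\lambda_1$ with $|r(x_1,\lambda_1)|\le H$. This includes the least-squares multiplier and the multiplier of (1), which is the one used in the experiments of Ref. 4.

All iterates examined below satisfy

$$u\ge a_0/2,\qquad\Lambda^{3/2}/4\le h\le2H,\qquad0\le p\le s. \tag{19}$$

These inequalities imply $h\le4s^6g$ and $|d_u|=g(1+o(1))$.

**Lemma 5.1.** There is a constant $K_0$, independent of $M$, with the following properties.

(i) The multipliers given by (14) along the planned path satisfy $|\lambda|\le K_0sg$.

(ii) Once Step 3 has been executed for the short step of stage $j$, the inequality $ch\ge sg^2/K_0$ holds for the planned values of $h$ and $g$ at $a_j$, $b_j$, and $a_{j+1}$.

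**Proof.** (i) Initially, $|\lambda|\le2sg$. We argue by induction. The inductive bound on $\lambda$ will enter the estimates below only through $o(1)$ terms.

For a short step, let $z=t|d_u|\le\theta/\rho_2$ and $w=1-\varphi(z)$. Then $1/C\le w/z\le C$. The probe is marked, so $\tilde p=s\varphi(z)$. By (14),

$$y=-\frac{|d_u|}{z}\left[swg+s\varphi(z)\Lambda z+s^2w(1+\varphi(z))\lambda\right]=-\frac wz\,sg^2(1+o(1)). \tag{20}$$

Since $\alpha_j\le C/g$, we obtain $|\lambda^+|\le|\lambda|+Csg$.

For a long step, $p=0$. If the probe lies within distance $\xi b_j$ of $b_j$, then $\tilde p=0$, because the probe is marked. In this case $y=0$.

Otherwise, $\bar\alpha/t\le C$ and $|\tilde g|\le Cg$. Moreover, $|\tilde p|\le Cs$ unless the probe lies in a spike of a well $i$ with $|i-j|>M$. For large $M$, wells with $i>j+M$ are out of reach. For $i<j-M$,

$$|\tilde p\tilde g|\le CM^2\rho^{-M}sg\le Csg .$$

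In all cases, $|\lambda^+|\le(1+o(1))|\lambda|+Csg$.

A stage multiplies $g$ by $\rho(1+o(1))$, and $\rho\ge2$. The ratio $\nu_j=|\lambda|/(sg)$ at $a_j$ therefore satisfies $\nu_{j+1}\le\frac23\nu_j+C$. This proves (i).

(ii) By (i) and (20), the short step has $\Delta\lambda\ge sg^2/C$. Step 3 leaves $D\le0$, that is,

$$ch^2\ge h\Delta\lambda+gd_u-\lambda h-\eta r^2\ge hsg^2/C-Cg^2 .$$

Since $sh\to\infty$, we get $ch\ge sg^2/C$ at $a_j$. During the stage, $c$ does not decrease, $h$ is at most halved, and $g$ grows by a factor of at most $\rho$. □

Put $K=4(K_0+4)$. The next lemma shows that the outcome of the Armijo test is decided by $h^+$.

**Lemma 5.2.** For sufficiently large $M$, the following holds. Suppose that the current iterate satisfies (19), $|\lambda|\le Ksg$, and $ch\ge sg^2/K$.

(i) A trial with $h^+\ge h+Ms$ is rejected.

(ii) The planned trial at a point of the planned path is accepted.

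**Proof.** We have $|P|\le Cs^2g^2$, $\Lambda h^2\le16s^4g^2$, and $c/\Lambda\to\infty$.

(i) By (18),

$$S^+-S\ge\frac{c-\Lambda}{2}\left[(h^+)^2-h^2\right]-Cs^2g^2\ge\left(\frac{M}{2K}-C\right)s^2g^2>0 .$$

Since $D\le0$, test (6) fails.

(ii) Both kinds of planned steps satisfy

$$h/2\le h^+\le(1-3\alpha/4)h-Ms .$$

For the long step, this uses $\bar\alpha h\to\infty$. It follows that

$$\left[h^2-(h^+)^2\right]/2\ge\alpha h^2/2+3Msh/4 .$$

By Lemma 5.1 and $\alpha\le C/\Lambda$, we have $|P^+|\le Cs^2g^2$ and

$$\alpha|D+ch^2|\le\alpha|gd_u-\lambda h|+\alpha\eta r^2+h|\lambda^+-\lambda|\le Cs^2g^2 .$$

Since $\mu<1/2$,

$$S^+-S-\mu\alpha D\le\left(C-\frac{3M}{4K}\right)s^2g^2<0 .\qquad\square$$

We now fix $M$.

**Proposition 5.1.** The first $2J$ steps of the algorithm are the planned ones.

**Proof.** We use induction. By Lemmas 5.1 and 5.2(ii), it suffices to show that all trials longer than the planned one are rejected.

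(i) At $b_j$, let $\alpha>\bar\alpha$. Then $|u^+|=b_j(\Lambda\alpha-1)$, and (17) gives

$$\psi(u^+)\ge s^2\alpha g/2\ge\alpha h .$$

By (13), $h^+\ge h+Ms$, and Lemma 5.2(i) applies.

(ii) At $a_j$, let $\alpha>\alpha_j$. Then $\ell\ge\theta\ell_j$, so $u^+$ lies beyond well $j$. We claim that $\psi(u^+)\ge-s\ell/2$.

Outside the wells and the ramp, $\psi\ge0$. In another well, $\ell\ge a_j/2$ and $\psi\ge-CMs$. The ramp can be reached only by crossing the origin, and then $\ell\ge(1-\xi)A$ and $\psi\ge-\xi sA$. This proves the claim.

Also, $\alpha h=\ell h/|d_u|\le s\ell/2$. Thus (13) gives $h^+\ge h+Ms$. For $j\ge1$, Lemma 5.2(i) applies, with the penalty parameter inherited from stage $j-1$.

(iii) At $a_0$, no lower bound on $c$ is yet available. Since $h^+>h$ by (ii), it suffices to prove $P^+>P$. Here $g=\Lambda s^2H$, $H=s^6g$, and $|r|\le H$. Hence,

$$P=gH\left[s^2/2-s/(1+s^2)+O(s^6)\right]\le-\Lambda s^3H^2/2 .$$

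The trial point is

$$u^+=a_0\left[1-\Lambda\alpha\,(1-s^2+o(s^2))\right].$$

If $\alpha>\bar\alpha$, it lies on a wall, by (17). If $\alpha_0<\alpha\le\bar\alpha$, it lies between wells 1 and 0, because $a_1=\rho a_0-O(1)$ and $s^2a_0\to\infty$.

In both cases only the wall term contributes at $u^+$. Therefore $|\psi'(u^+)|\le Cs^2$ and $h^+\le2H+2s|u^+|$. Now (15) yields

$$P^+\ge\Lambda(u^+)^2/4-C\Lambda s^4\left[H^2+s^2(u^+)^2\right]\ge-C\Lambda s^4H^2>P .\qquad\square$$

**Proposition 5.2.** After the arrival at $A$, and as long as $u\ge(1-\xi/4)A$, we have $h>1$, and every accepted step has length $\ell<A^{2/3}$.

**Proof.** Let $h_*$ and $g_*=\Lambda A$ be the values on arrival. Assume inductively that all steps since then had length below $A^{2/3}$. These steps and their probes lie in the interval where $\psi=q$, and the lengths sum to at most $A$. We verify the hypotheses of Lemma 5.2 at the current iterate.

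By (14),

$$|\lambda^+|\le(1+2s^2\ell/A)|\lambda|+4s\Lambda\ell .$$

Consequently, $|\lambda|\le2(K_0+4)sg_*\le Ksg$.

By (13) and convexity, $h^+\ge(1-\alpha)h$. The stepsizes sum to at most $4/\Lambda$, so $h\ge h_*/2$. In particular, $ch\ge sg^2/K$.

By (18), the quantity

$$\frac{S}{c-\Lambda}=\frac{h^2}{2}+\frac{P+\Lambda h^2/2}{c-\Lambda}$$

is at least $h^2/2$, and it increases neither in a step nor in an update of $c$. On arrival it is at most $h_*^2/2+Csh_*$. Thus $h\le2h_*$, and (19) holds.

Now consider a trial with $\ell\ge A^{2/3}$. We have $\psi\ge q$ on $(-\infty,A]$. On the ramp, this follows from $q\le0$. To the left of the ramp, $q\le-\xi sA/2\le-CMs\le\psi$. By convexity of $q$,

$$\frac{\psi(u-\ell)-\psi(u)+p\ell}{\ell}\ge\frac{q(u-A^{2/3})-q(u)+pA^{2/3}}{A^{2/3}}=\frac s2A^{-1/3}.$$

Since $A\ge2^J\ge H^2$, we also have

$$\alpha h/\ell\le8H/(\Lambda A)\le sA^{-1/3}/4 .$$

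Therefore $h^+-h\ge sA^{1/3}/4\ge Ms$, and the trial is rejected. □

We can now state the main result.

**Theorem 5.1.** Fix any parameters of Algorithm 3.1 with $\delta_1=\delta_2$. There are constants $\Lambda_0$ and $\bar C$ with the following property. Let $B_k=I$ and $t_k=T(k,x_k,d_k)$, and let $\Lambda\ge\Lambda_0$ and $R\ge\Lambda^8$. Then there are a problem with two variables, a convex quadratic objective, and one smooth constraint, and a starting pair, such that Assumption A holds with $\kappa=2$ and, for every $c_0>0$,

$$|h(x_k)|>1\qquad\text{for all } k\le R^{\Lambda/\bar C}.$$

The penalty parameter and $\|x_k\|$ both reach values above $R^{\Lambda/\bar C}$. The same lower bounds hold if Step 3 is replaced by any rule that never decreases $c$ and leaves $D\le0$.

**Proof.** Decrease $\Lambda$ by a factor of at most $\theta$, so that $\bar\alpha$ is a power of $\delta$, and use the problem constructed above. Parts (i)–(iii) of Assumption A are clear. Part (iv) holds because

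$$f(x_1)=\Lambda^{1/2}H^2/2,\qquad h(x_1)=H,\qquad|\lambda_1|\le2\Lambda H .$$

By Propositions 5.1 and 5.2, $h>1$ during at least $\xi A^{1/3}/4$ iterations. Moreover, $A\ge2^J$ and $J\ge\Lambda(\log R)/C$. On arrival at $A$, Lemma 5.1(ii) gives $c\ge A$. The only properties of Step 3 used in this section are the two stated in the theorem. □

The runs of Algorithm 3.1 in Theorem 5.1 satisfy the global convergence hypotheses of Ref. 4. Indeed, $c\ge C_*\Lambda$ after one iteration, so Theorem 4.1 applies from $x_2$ with a larger $R$. Bounds on $f$ and $h$ bound $x$ in (12). The iterates are therefore bounded, and they converge to the origin, the only Kuhn–Tucker point.

The example also covers Fletcher's function. Let $\lambda(x)=-N^{-1}\nabla h^T\nabla f$. Take $\lambda_1=\lambda(x_1)$, and replace the definition of $\Delta\lambda$ in Step 2 by

$$\Delta\lambda=[\lambda(x+\alpha d)-\lambda(x)]/\alpha. \tag{21}$$

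Then $r=0$ at all iterates and trial points. Apart from the constants in the penalty rule, this is the scheme of Ref. 3.

**Corollary 5.1.** Theorem 5.1 also holds for the variant (21).

**Proof.** Formula (14) was used only to bound $\lambda$ and to estimate $\Delta\lambda$ in the short steps. Here $|\lambda|=|pg|/N\le sg$ at every iterate considered. A short step has $\Delta\lambda=sg/(N\alpha_j)\ge sg^2/C$. The rest of the proof is unchanged. □

## 6. Safeguarded Algorithm

The exponent $\Lambda$ enters Theorem 4.1 only through the rate $\omega$ in Proposition 4.1. This suggests accepting a trial in Step 4 only if, in addition to (6),

$$f(x+\alpha d)\le f(x)+\alpha\left(\nabla f(x)^Td+1\right). \tag{22}$$

All quantities in (22) are already available, and no Lipschitz constant appears in it.

**Theorem 6.1.** Let Assumption A and (7) hold, and let $0<\varepsilon\le1$. With the additional test (22), at most $R^C\varepsilon^{-2}$ iterates have residual greater than $\varepsilon$. The test rejects a trial in at most $R^C$ iterations.

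**Proof.** By the optimality conditions of (1), and by (2) and (3),

$$\nabla f^Td=-d^TBd+\hat\lambda^Th\le C\|h\|(\|\nabla f\|+\|h\|)\le C\left(f+\Lambda\|h\|^2\right)\le CF .$$

Thus (22) gives $F^+\le(1+C\alpha)F$, and Proposition 4.1 applies with a constant $\omega$.

Test (22) holds whenever $\alpha\Lambda\|d\|^2\le2$. Hence the proof of Proposition 4.2 remains valid, with $W=R^C$, and (4) gives the first assertion. A rejection by (22) requires $\|d_k\|^2>2/\Lambda$. Since $\sum_k\|d_k\|^2\le R^C$, the second assertion follows. □

From some iteration on, the safeguarded run is thus a run of Algorithm 3.1. The local results of Ref. 4 apply to it under their original hypotheses.

**Remark 6.1.** For comparison, take $B_k=I$ and an Armijo search on $f+c\|h\|$, with $c_0=1$ and $c_k=\max\{c_{k-1},2\|\hat\lambda_k\|\}$. A standard argument gives a polynomial bound under Assumption A.

The quantity $f/c+\|h\|$ never increases, so it is at most $2R$. By (2) and (3), $\|\hat\lambda_k\|\le C(\sqrt{\Lambda Rc_{k-1}}+R)$, whence $c_k\le C\Lambda R$. The directional derivative of the merit function is at most $-\|d\|^2$, and the second-order remainder is at most $(\Lambda+cR)\alpha^2\|d\|^2/2$. Thus $\alpha\ge1/(C\Lambda R^2)$, and

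$$\sum_k\|d_k\|^2\le C\Lambda^2R^4 .$$

At most $C\Lambda^2R^4\varepsilon^{-2}$ of the pairs $(x_k,\hat\lambda_k)$ therefore have residual greater than $\varepsilon$.

## 7. Conclusions

Under Assumption A and (7), the boundedness hypothesis on the iterates can be removed from the global convergence theorem of Ref. 4, but the resulting bounds are exponential. With identity matrices, a fixed backtracking factor, large $\Lambda$, and $R\ge\Lambda^8$, the worst-case number of iterations needed to reach residual one is $R^{\Theta(\Lambda)}$. No nondecreasing penalty rule that keeps $D\le0$ avoids the lower bound, whereas the test (22) gives a polynomial bound.

The example is tailored to the backtracking factor and the finite-difference rule, and it exploits the difference in scale between $B_k$ and $\nabla^2f$. We do not know whether a similar lower bound holds when $B_k$ is generated by a quasi-Newton update.

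## References

1. HAN, S. P., *A Globally Convergent Method for Nonlinear Programming*, Journal of Optimization Theory and Applications, Vol. 22, pp. 297–309, 1977.
2. MARATOS, N., *Exact Penalty Function Algorithms for Finite-Dimensional and Control Optimization Problems*, PhD Thesis, Imperial College, London, 1978.
3. POWELL, M. J. D., and YUAN, Y., *A Recursive Quadratic Programming Algorithm That Uses Differentiable Exact Penalty Functions*, Mathematical Programming, Vol. 35, pp. 265–278, 1986.
4. LUCIDI, S., *Recursive Quadratic Programming Algorithm That Uses an Exact Augmented Lagrangian Function*, Journal of Optimization Theory and Applications, Vol. 67, pp. 227–245, 1990.
5. DI PILLO, G., and GRIPPO, L., *A New Class of Augmented Lagrangians in Nonlinear Programming*, SIAM Journal on Control and Optimization, Vol. 17, pp. 618–628, 1979.
6. NA, S., ANITESCU, M., and KOLAR, M., *An Adaptive Stochastic Sequential Quadratic Programming with Differentiable Exact Augmented Lagrangians*, arXiv:2102.05320, 2021.
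7. CURTIS, F. E., O'NEILL, M. J., and ROBINSON, D. P., *Worst-Case Complexity of an SQP Method for Nonlinear Equality Constrained Stochastic Optimization*, arXiv:2112.14799, 2021.
8. YANG, J., LI, X., FATKHULLIN, I., and HE, N., *Two Sides of One Coin: The Limits of Untuned SGD and the Power of Adaptive Methods*, arXiv:2305.12475, 2023.
9. CARTIS, C., GOULD, N. I. M., and TOINT, P. L., *On the Complexity of Steepest Descent, Newton's and Regularized Newton's Methods for Nonconvex Unconstrained Optimization Problems*, SIAM Journal on Optimization, Vol. 20, pp. 2833–2852, 2010.
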